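# Sharp bounds for factorial hazard hypotheses under unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Main effects and interactions in factorial survival designs are tested through linear hypotheses $\mathbf C\boldsymbol\Lambda=\mathbf 0$ on the cumulative hazards of the groups. In a heterogeneous population, such a hypothesis can fail for the groups although it holds for every subject. We ask what fraction of the subjects must violate it, given the group survival curves. We obtain a closed formula for every main-effect hypothesis and every interaction of two-level factors, under arbitrary heterogeneity and group-specific follow-up. The formula yields all observable implications of the subject-level hypothesis. For an interaction they take the form of a total variation inequality, which no bounded number of time points can replace. We also solve the no-interaction problem for $2\times b$ designs, and characterise what heterogeneity can explain for an arbitrary contrast matrix under proportional hazards. Finally, we give a finite-sample lower confidence bound for the fraction, whose detection rate is optimal up to logarithms.

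## 1 Introduction

Factorial survival studies are run to learn how several factors act together. Ditzhaus, Janssen and Pauly (2020) express the absence of a main effect or an interaction as $\mathbf C\boldsymbol\Lambda=\mathbf 0$, without assuming proportional hazards. Ditzhaus, Fernández and Rivera (2022), henceforth DFR, test this hypothesis with a kernel log-rank statistic that detects crossing and oscillating hazards. Their post-hoc procedure then locates the equations that fail.

A rejection invites a conclusion about the subjects, but the hypothesis concerns the groups. Frail subjects leave the risk set first, so the two can disagree (Vaupel, Manton and Stallard, 1979). Post, van den Heuvel and Putter (2022) show that this also affects additive hazard contrasts, and Liu (2026) studies identified sets for individual-level survival quantities.

The closest results come from the theory of sufficient causes. In a $2\times2$ design with a binary outcome and risks $F_{ij}$, the inequality $F_{22}>F_{12}+F_{21}$ proves that the factors interact in some subject (VanderWeele and Robins, 2008). Ramsahai (2013) and Sjölander et al. (2014) derive further constraints and bounds for binary outcomes, and Robins, VanderWeele and Gill (2015) connect the topic with Bell's inequality. VanderWeele (2011) applies such conditions to survival outcomes, one time point at a time. To our knowledge, two problems remain open: (1) **a complete description of what whole survival curves imply**, and (2) **a test that detects every observable violation**.

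Our first contribution settles (1) for all main effects and all interactions of two-level factors. In the $2\times2$ design, the distribution functions $F_{ij}$ can arise with no interaction in any subject if and only if

$$
\operatorname{TV}_{[0,t]}\big(F_{11}-F_{12}-F_{21}+F_{22}\big)\le\sum_{i,j}F_{ij}(t)-2\max_{i,j}F_{ij}(t)\qquad\text{for all }t, \tag{1}
$$

where TV denotes total variation. Half the largest excess in (1) is exactly the least possible fraction of subjects with an interaction. This fraction can be close to one while every fixed-time inequality holds. The proof extends the classical maximal coupling (Thorisson, 2000), and is related to Rychlik's (1994) description of the laws of order statistics under dependence.

Our second contribution treats $2\times b$ tables and general contrast matrices. Our third addresses (2), following the one-sided approach of Donoho (1988) to discontinuous functionals.

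### 1.1 Structure of the Paper

Section 2 defines the model and the violating fraction. Section 3 gives the formula, and Section 4 considers other contrast matrices. Section 5 presents the testing procedure. Section 6 applies the results to two data settings of DFR. All proofs are in Appendix A.

## 2 Framework and Notation

We observe $n$ independent copies of $(T,\Delta,X)$, where $X\in[k]$ is the group, $T=\min\{Z,C\}$ and $\Delta=\mathbb 1\{Z\le C\}$. The survival time $Z$ and the censoring time $C$ are independent given $X$, and either may be infinite. In group $j$, the time $Z$ has distribution function $F_j=1-S_j=1-e^{-\Lambda_j}$. Put $\mathbf F=(F_1,\dots,F_k)$ and

$$\tau_j=\sup\{t:\mathbb P(C>t\mid X=j)>0\}.$$

We assume the following throughout.

**Condition 1.** Each group has positive probability. Each $\Lambda_j$ is finite and continuous on $[0,\infty)$, with $\Lambda_j(0)=0$. The censoring laws have no finite atoms.

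The law of the data determines $F_j$ on $[0,\tau_j)$ and no further.

### 2.1 Heterogeneous Populations

Let $\mathbf C$ be a contrast matrix, so $\mathbf C\mathbf 1=\mathbf 0$. Consider all vectors of laws on $[0,\infty]$ whose cumulative hazards are as in Condition 1 and satisfy $\mathbf C\boldsymbol\Lambda=\mathbf 0$. Let $\mathcal N$ be the weak closure of this set.

A *population* consists of a latent variable $U$ and laws $\mathbf F(\cdot\mid U)$, which give a subject's survival distribution in each of the $k$ groups. The law of $U$ is arbitrary, but is the same in all groups, as under randomisation. The population is *compatible* with $\mathbf F$ if $\mathbb E F_j(t\mid U)=F_j(t)$ for all $j$ and $t<\tau_j$. The *violating fraction* is

$$
\rho(\mathbf F)=\inf\ \mathbb P\big(\mathbf F(\cdot\mid U)\notin\mathcal N\big),
$$

where the infimum is over compatible populations. Thus $\rho=0$ means that the data cannot exclude that every subject satisfies the hypothesis.

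The closure admits subjects with deterministic survival times, as limits of subjects with steep hazards. It only enlarges the null, so every lower bound on $\rho$ remains valid without it.

### 2.2 Block Hypotheses

Partition $[k]$ into at least two *blocks* of equal size. The associated *block hypothesis* states that $\sum_{j\in B}\Lambda_j$ is the same for all blocks $B$. Examples are:

1. No main effect of a factor in a crossed design. The blocks are the levels of that factor.
2. No interaction in a $2\times2$ design. The blocks are $\{11,22\}$ and $\{12,21\}$.
3. Absence of any given factorial effect in a $2^p$ design. The blocks are the groups with contrast coefficients $+1$ and $-1$.

We write $F_B=\sum_{j\in B}F_j$.

## 3 A Formula for the Violating Fraction

Block $B$ is completely observed before time $\sigma_B=\min_{j\in B}\tau_j$. Put $\tau^*=\max_B\sigma_B$ and

$$
M(t)=\int_0^t\ \min_{B:\,\sigma_B>s}dF_B(s),\qquad t<\tau^*.
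$$

The minimum of measures is taken through their densities with respect to a common dominating measure.

**Theorem 1.** *For every block hypothesis,*

$$
\rho(\mathbf F)=\max_{j\in[k]}\ \sup_{t<\min(\tau_j,\tau^*)}\{F_j(t)-M(t)\}, \tag{2}
$$

*and some compatible population attains this value.*

Suppose there are two blocks and all $\tau_j=\infty$. Then

$$2M(t)=F_{B_1}(t)+F_{B_2}(t)-\operatorname{TV}_{[0,t]}(F_{B_1}-F_{B_2}),$$

which gives (1). With singleton blocks and all $\tau_j=\infty$, (2) is the maximal coupling formula.

Theorem 1 also shows how long a violation stays visible. The statistic of DFR stops when its design matrix loses full rank, which happens once two groups of one block are lost. Formula (2) continues for as long as one complete block remains.

### 3.1 Comparison with Fixed-time Inequalities

Take two blocks and all $\tau_j=\infty$. Let $Z_1,\dots,Z_k$ be a subject's potential survival times, and put $W_l=\min_{j\in B_l}Z_j$. Lemma 1 in the appendix shows that $\rho$ is the least possible value of $\mathbb P(W_1\ne W_2)$.

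In the $2\times2$ design, $W_1<W_2$ and $W_2<W_1$ are the two directions of interaction. The fixed-time inequalities bound their probabilities from below by

$$
s_1=\sup_t\Big\{\max_{j\in B_1}F_j(t)-F_{B_2}(t)\Big\},\qquad s_2=\sup_t\Big\{\max_{j\in B_2}F_j(t)-F_{B_1}(t)\Big\}.
$$

**Theorem 2.** *There is a joint law with marginals $\mathbf F$ satisfying $\mathbb P(W_1<W_2)\le x_1$ and $\mathbb P(W_2<W_1)\le x_2$ if and only if*

$$x_1\ge s_1,\qquad x_2\ge s_2,\qquad x_1+x_2\ge\rho(\mathbf F).$$

The fixed-time bounds are therefore sharp separately, but they need not be attainable together. When $s_1=s_2=0<\rho$, the curves prove that an interaction exists and leave its direction undetermined. Using several time points jointly does not close the gap.

**Proposition 1.** *For every $m\in\mathbb N$ and $\varepsilon>0$, there is a $2\times2$ design with $\rho(\mathbf F)\ge1-\varepsilon$ for the no-interaction hypothesis, and with the following property. For any $m$ time points, some $\mathbf F'$ with $\rho(\mathbf F')=0$ agrees with $\mathbf F$ at those points.*

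## 4 Other Contrast Matrices

In this section all $\tau_j=\infty$.

### 4.1 No Interaction in a $2\times b$ Design

Suppose that $F_{ij}$ has density $f_{ij}$. For functions $g_1,g_2\ge0$, define

$$
M_j^g(t)=\int_0^t\min\{f_{1j}+f_{2j},\ f_{1j}+g_2,\ f_{2j}+g_1\}\,ds.
$$

Call $g$ *feasible* if $\int_0^t(g_1+g_2)\,ds\le M_j^g(t)$ for all $j$ and $t$.

**Theorem 3.** *For the hypothesis of no interaction in a $2\times b$ design,*

$$
\rho(\mathbf F)=\inf_{g\ \mathrm{feasible}}\ \max_{i,j}\ \sup_t\{F_{ij}(t)-M_j^g(t)\}.
$$

This is a convex problem in two functions of time, whatever the value of $b$.

At group level, the hypothesis holds as soon as it holds in every $2\times2$ subtable. Compatibility with the subject-level hypothesis cannot be checked in that way.

**Proposition 2.** *For every $\varepsilon>0$, there is a $2\times3$ design with $\rho\ge1-\varepsilon$ in which every $2\times2$ subtable has $\rho=0$.*

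### 4.2 Proportional Hazards

For an arbitrary contrast matrix, let $\mathcal K=\{\mathbf v\ge\mathbf 0:\mathbf C\mathbf v=\mathbf 0\}$. Let $\mathcal K^\sharp$ be the closed convex cone generated by the vectors $(1-e^{-v_j})_{j\in[k]}$, $\mathbf v\in\mathcal K$.

For a matrix $\Sigma$, let $\gamma_2(\Sigma)$ be the minimum of $\max_i\|x_i\|\max_j\|y_j\|$ over Euclidean representations $\Sigma_{ij}=\langle x_i,y_j\rangle$.

**Theorem 4.**

1. *If $\boldsymbol\Lambda=\boldsymbol\theta\Lambda_0$ with $\Lambda_0\not\equiv0$, then $\rho=0$ if and only if $\boldsymbol\theta\in\mathcal K^\sharp$.*
2. *The implication $\rho(\mathbf F)=0\Rightarrow\mathbf C\boldsymbol\Lambda=\mathbf 0$ holds for all $\mathbf F$ if and only if the hypothesis is equivalent to a list of equalities $\Lambda_i=\Lambda_j$.*
3. *For a block hypothesis, $\mathcal K^\sharp=\{\boldsymbol\theta\ge\mathbf 0:\max_j\theta_j\le\min_B\sum_{j\in B}\theta_j\}$.*
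4. *Consider no interaction in an $a\times b$ design. Let $\theta_{ij}=1+\Sigma_{ij}$, where $\Sigma$ has zero row and column sums. Then $\boldsymbol\theta\in\mathcal K^\sharp$ if $\gamma_2(\Sigma)\le1/6$, and only if $\gamma_2(\Sigma)\le2$.*

DFR list three hypotheses for two-way designs: no effect, no main effect and no interaction. By part 2, only the first is immune to heterogeneity.

The construction for part 1 is a Lévy frailty model (Gjessing, Aalen and Hjort, 2003). Part 4 uses Grothendieck's inequality in the way Tsirelson (1987) did for Bell inequalities.

## 5 A Testing Procedure

We return to block hypotheses with arbitrary $\tau_j$. Kaplan–Meier estimates cannot be substituted in (2). Different blocks jump at different times, so the minimum of their increments vanishes. We therefore penalise changes of the minimising block.

A *schedule* $w$ with $m$ pieces consists of a group $i$, finite times $0=t_0<\dots<t_m$, and blocks $A_1,\dots,A_m$. Its *deficit* is

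$$
D(w)=F_i(t_m)-\sum_{r=1}^m\{F_{A_r}(t_r)-F_{A_r}(t_{r-1})\}.
$$

Its *checkpoints* are the pair $(i,t_m)$ and the pairs $(j,t_r)$ with $j\in A_r$. Let $\kappa(w)$ be the minimum of $\mathbb P(X=j,T\ge t)$ over checkpoints $(j,t)$, and call $w$ *visible* if $\kappa(w)>0$. Lemma 3 shows that $\rho$ is the supremum of the visible deficits.

Let $N_j$ and $Y_j$ be the event and at-risk processes of group $j$, and let $\widehat\Lambda_j=\int dN_j/Y_j$.

---
**Algorithm 1: Lower Confidence Bound for the Violating Fraction**

1. Choose $\alpha\in(0,1)$. Let $\mathcal D$ be the set of powers of two in $[1,n]$, and put $u=\log\{|\mathcal D|^2(n+2k)/\alpha\}$.
2. For each pair $(y,\eta)$ with $y\in\mathcal D$ and $1/\eta\in\mathcal D$, put
$$\zeta=\frac{u}{\eta y},\qquad \overline S_j=\exp\Big\{-\frac{(\widehat\Lambda_j-\zeta)_+}{1+\eta}\Big\}.$$
3. Over schedules with $Y_j(t)\ge y$ at every checkpoint, maximise
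$$\widehat D(w)=1-\overline S_i(t_m)-(1+\eta)\sum_{r=1}^m\sum_{j\in A_r}\Big\{\zeta+\int_{(t_{r-1},t_r]}\overline S_j\,d\widehat\Lambda_j\Big\}.$$
4. Let $\widehat\rho$ be the largest of these values and zero. Reject $\rho=0$ if $\widehat\rho>0$.

---

The times $t_r$ can be restricted to the observed times. Step 3 is then a shortest-path problem with a fixed cost for each change of block, and one pass through the sorted data solves it.

**Theorem 5.** *For every block hypothesis and every $n$, we have $\mathbb P(\widehat\rho\le\rho)\ge1-\alpha$. Moreover, every visible schedule $w$ with $m$ pieces satisfies*

$$
\mathbb E\{D(w)-\widehat\rho\}_+\le c\sqrt{mu/n},
$$

*where $c$ depends only on $k$ and a lower bound for $\kappa(w)$. In particular, the power tends to one whenever $\rho>0$.*

When $\rho=0$, Theorem 1 gives a population without violators that produces the same law of the data. No valid test can therefore be consistent against more alternatives.

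The algorithm does not need to know $m$. Its dependence on $m$ and $n$ is optimal up to logarithms.

**Theorem 6.** *Consider no interaction in an uncensored $2\times2$ design with equally likely groups. There are an absolute constant $c>0$ and a sequence $\epsilon_m\to0$ such that the following holds for $2\le m\le n$. Every level-$\alpha$ test of $\rho=0$ has power at most $\alpha+\epsilon_m$ against some $\mathbf F$ that has a schedule $w$ with $2m+1$ pieces, $\kappa(w)\ge1/5$, and*

$$D(w)\ge\frac{c}{\log m}\sqrt{m/n}.$$

## 6 Examples

**Data setting A of DFR.** The hazard rates are constant, and

$$
\boldsymbol\theta=\begin{pmatrix}1&2&1\\2&1&1\end{pmatrix}
=\begin{pmatrix}0&1&0\\1&1&1\end{pmatrix}+\begin{pmatrix}1&1&1\\1&0&0\end{pmatrix}.
$$

The row factor doubles the hazard in one column and halves it in another. Each summand has entries $1-u_iv_j$ with $u_i,v_j\in\{0,1\}$, so it lies in $\mathcal K^\sharp$ for the no-interaction hypothesis. By Theorem 4, $\rho=0$. This crossover can arise in a population in which no subject has an interaction.

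**Data setting B of DFR.** The first two columns have $\lambda_{11}=\lambda_{22}=\cos^2(2t)$ and $\lambda_{12}=\lambda_{21}=\sin^2(2t)$. Put

$$d(t)=F_{11}(t)-F_{12}(t)=2e^{-t/2}\sinh\{\sin(4t)/8\}.$$

Then $d(0)=0$ and $d(t+\pi/4)=-e^{-\pi/8}d(t)$. Applying (2) to this subtable and letting $t\to\infty$ gives

$$
\rho\ge\operatorname{TV}_{[0,\infty)}(d)-1\ge\frac{2d(0.36)}{1-e^{-\pi/8}}-1\approx0.278.
$$

More than 27% of the subjects must have an interaction. The fixed-time bounds evaluate to $s_1\approx0.17$ and $s_2=0$. The difference comes from the repeated crossings of the hazards.

## 7 Conclusion

For main effects and two-level interactions, we determined the least fraction of subjects that must violate a factorial hazard hypothesis, and bounded it from censored data. Heterogeneity can explain large proportional effects, while repeated crossings can accumulate evidence that it cannot explain.

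For no interaction in tables with at least three rows and three columns, Lemma 1 reduces the problem to a coupling problem, but we have no explicit solution for non-proportional hazards. Algorithm 1 relies on union bounds, and we have not studied its small-sample power numerically.

## Appendix A: Deferred Proofs

### A.1 Preliminary Results

A *coupling* is a random vector $\mathbf Z\in[0,\infty]^k$ with $\mathbb P(Z_j\le t)=F_j(t)$ for all $j$ and $t<\tau_j$. We enlarge probability spaces whenever further randomisation is needed.

**Lemma 1.** *Suppose that $\mathcal K$ is generated by the indicator vectors $\mathbf 1_R$ of a family $\mathcal R$ of nonempty sets. Let*

$$\mathcal T=\Big\{\mathbf z:\ \text{for some }\mathbf w\in[0,\infty]^{\mathcal R},\ z_j=\min_{R\ni j}w_R\text{ for all }j\Big\}.$$

*Then $\rho=\inf\mathbb P(\mathbf Z\notin\mathcal T)$, where the infimum is over couplings.*

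*Proof.* The set $\mathcal T$ is compact. Hence the set $\mathcal Q$ of marginal vectors of laws on $\mathcal T$ is compact and convex.

Let $\boldsymbol\Lambda$ be finite and continuous with $\mathbf C\boldsymbol\Lambda=\mathbf 0$. Its density with respect to $\sum_jd\Lambda_j$ lies in $\mathcal K$ almost everywhere. Represent this density by the nonnegative coefficients of least Euclidean norm, which is a measurable choice. Integration gives $\boldsymbol\Lambda=\sum_R\mathbf 1_R\Gamma_R$, with each $\Gamma_R$ continuous and nondecreasing. Independent times $w_R$ with cumulative hazards $\Gamma_R$ produce a law on $\mathcal T$ whose marginals have cumulative hazards $\Lambda_j$. Thus $\mathcal N\subseteq\mathcal Q$.

In a compatible population, the average law of the subjects in $\mathcal N$ therefore lies in $\mathcal Q$. Couple this part on $\mathcal T$ and the remainder arbitrarily. This proves $\rho\ge\inf\mathbb P(\mathbf Z\notin\mathcal T)$.

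Conversely, let $\mathbf z\in\mathcal T$. The point masses at $z_1,\dots,z_k$ are the limit, as $L\to\infty$, of the laws with $\boldsymbol\Lambda(t)=L\sum_R\mathbf 1_R(t-w_R)_+$. They therefore form an element of $\mathcal N$. Taking $U=\mathbf Z$ turns a coupling into a compatible population with at most a fraction $\mathbb P(\mathbf Z\notin\mathcal T)$ of violators. ∎

We use Lemma 1 in two cases.

*Block hypotheses.* Let $\mathcal R$ consist of the sets with exactly one group from each block. If $\mathbf v\in\mathcal K$ has block sums $s>0$, then $\mathbf v=s\sum_R\{\prod_{j\in R}(v_j/s)\}\mathbf 1_R$, so these sets generate $\mathcal K$. Furthermore,

$$\mathcal T=\Big\{\mathbf z:\min_{j\in B}z_j\text{ is the same for all }B\Big\}.$$

Indeed, on $\mathcal T$ every block minimum equals $\min_Rw_R$. For the reverse inclusion, take $w_R=\max_{j\in R}z_j$.

*No interaction in a two-way table.* A nonnegative array $a_i+b_j$ can be written with $\min_ia_i=0$, and then all $b_j\ge0$. So the rows and columns generate $\mathcal K$, and $\mathcal T$ consists of the arrays $\min(A_i,B_j)$.

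**Lemma 2.** *Let $W\in[0,\infty]$ be a random variable and $R$ a random set of groups. Suppose that, for each group $j$ under consideration,*

$$\mathbb P(W\in dt,\ j\in R)\le dF_j(t)\quad\text{and}\quad F_j(t)\le\mathbb P(W\le t)\qquad\text{on }[0,\tau_j).$$

*Then these groups have a coupling with $Z_j\ge W$ always, and $Z_j=W$ whenever $j\in R$.*

*Proof.* Put $Z_j=W$ on $\{j\in R\}$, and let $G_j(t)=\mathbb P(W\le t,\ j\in R)$. On $[0,\tau_j)$, the function $F_j-G_j$ is nondecreasing and is at most $\mathbb P(W\le t,\ j\notin R)$. Complete it by an atom at infinity to a measure of mass $\mathbb P(j\notin R)$. This measure is stochastically larger than the law of $W$ on $\{j\notin R\}$. The quantile coupling therefore defines $Z_j\ge W$ on that event, with the required law. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 1.** Let $\rho_0\in[0,1]$ be the right-hand side of (2).

Take any coupling and put $E=\{\mathbf Z\in\mathcal T\}$. On $E$, let $W$ be the common block minimum. It equals some coordinate in every block, so $\mathbb P(E,W\in dt)\le dF_B(t)$ on $[0,\sigma_B)$. Hence $\mathbb P(E,W\le t)\le M(t)$. Since $W\le Z_j$ on $E$,

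$$F_j(t)\le\mathbb P(E^c)+M(t),\qquad t<\min(\tau_j,\tau^*).$$

Lemma 1 gives $\rho\ge\rho_0$.

For the converse, take an event $E$ of probability $1-\rho_0$. Off $E$, put $W=0$ and $R=\emptyset$. On $E$, draw $W$ so that

$$\mathbb P(E,W\le t)=\min\{M(t),1-\rho_0\},\qquad t<\tau^*,$$

and place the remaining mass at $\tau^*$. Form $R$ by selecting one group from each block $B$:

- If $W<\sigma_B$, select $j\in B$ with probability $(dF_j/dF_B)(W)$.
- If $W\ge\sigma_B$, select a fixed $j_B\in B$ with $\tau_{j_B}=\sigma_B$.

We check the conditions of Lemma 2 for $j\in B$. On $[0,\sigma_B)$, the first follows from $dM\le dF_B$. If $[\sigma_B,\tau_j)$ is nonempty, then $j\ne j_B$, so $j$ is never selected there. For the second condition, $\mathbb P(W\le t)$ equals $\min\{M(t)+\rho_0,1\}$ before $\tau^*$ and equals one afterwards. It is therefore at least $F_j(t)$ for $t<\tau_j$.

In the resulting coupling, every block minimum equals $W$ on $E$. Hence $\mathbb P(\mathbf Z\notin\mathcal T)\le\rho_0$, and $U=\mathbf Z$ gives a population attaining the bound. ∎

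**Proof of Theorem 2.** Necessity follows from Theorem 1, Lemma 1 and the inequality

$$\mathbb P(W_1<W_2)\ge\mathbb P(W_1\le t)-\mathbb P(W_2\le t).$$

For sufficiency, put $G=\min(M,1-\rho)$ and $F_l^*=\max_{j\in B_l}F_j$. On $[0,\infty)$ define

$$Q_1(t)=\sup_{s\le t}\{F_1^*(s)-G(s)\},\qquad Q_2(t)=\min\{F_{B_2}(t)-G(t),\ \rho\}.$$

The functions $F_{B_l}-G$ are nondecreasing, and $F_l^*\le G+\rho$. Thus each $Q_l$ is nondecreasing with values in $[0,\rho]$. Increments of $F_1^*$ are at most those of $F_{B_1}$. It follows that

$$d(G+Q_l)\le dF_{B_l},\qquad G+Q_l\ge F_l^*,\qquad l=1,2. \tag{3}$$

For $s\le t$, we have $F_1^*(s)-G(s)\le s_1+F_{B_2}(t)-G(t)$. Together with $Q_1\le\rho$, this gives $Q_1\le Q_2+s_1$. Add atoms at infinity so that $G,Q_1,Q_2$ have masses $1-\rho,\rho,\rho$.

On an event of probability $1-\rho$, let $W_1=W_2$ have subdistribution $G$. Otherwise draw $V$ uniformly from $(0,\rho)$ and put

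$$W_1=Q_1^{-1}(V),\qquad W_2=Q_2^{-1}\big((V-s_1)\bmod\rho\big).$$

If $V>s_1$, then $Q_2(W_1)\ge V-s_1$, so $W_2\le W_1$. Hence $\mathbb P(W_1<W_2)\le s_1$ and $\mathbb P(W_1\ne W_2)\le\rho$.

Within $B_l$, select one group $j$ with probability $(dF_j/dF_{B_l})(W_l)$, choosing arbitrarily if $W_l=\infty$. By (3), Lemma 2 realises $W_l$ as the minimum of that block.

By the necessary inequalities, the two directional probabilities of this coupling are exactly $(s_1,\rho-s_1)$. Exchanging the blocks gives $(\rho-s_2,s_2)$, and mixtures give the segment between these points. Any $(x_1,x_2)$ satisfying the three inequalities dominates the point of this segment whose first coordinate is $\min(x_1,\rho-s_2)$. ∎

**Proof of Proposition 1.** Fix $0<\eta<\min(\varepsilon,1)/3$. Choose $h\le\eta/(4m+5)$ so that $(1-2\eta)/(2h)$ is an integer.

Give every group density one on $[0,\eta]$. On successive intervals of length $h$ in $[\eta,1-\eta]$, let the two blocks take turns: the groups of one have density two, and those of the other have density zero. Place the remaining mass at infinity. Then $M(1-\eta)=2\eta$, so $\rho\ge1-3\eta$.

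Let $\mathbf F'$ interpolate $\mathbf F$ linearly at $0$, $\eta$, $1-\eta$ and the $m$ given points, and let it be constant after $1-\eta$. On $[0,1-\eta]$ we have $|F_j'(t)-t|\le h$ and $\sum_jF_j'(t)=4t$.

For $\mathbf F'$, the left-hand side of (1) vanishes up to time $\eta$ and never exceeds $8h(m+1)$. After time $\eta$, the right-hand side is at least $2\eta-2h\ge8h(m+1)$. Thus $\rho(\mathbf F')=0$. ∎

### A.3 Proofs of Section 4

**Proof of Theorem 3.** Take a coupling and put $E=\{\mathbf Z\in\mathcal T\}$. On $E$ we have $Z_{ij}=\min(A_i,B_j)$, with $A_i=\max_jZ_{ij}$ and $B_j=\max_iZ_{ij}$. Let $g_1$ be the subdensity of $A_1$ on $E\cap\{A_1<A_2\}$, and define $g_2$ symmetrically. These densities exist because each $A_i$ equals a coordinate of $\mathbf Z$.

On $E$, let $V_j=\min(Z_{1j},Z_{2j})=\min(A_1,A_2,B_j)$. Its subdensity is at most $f_{1j}+f_{2j}$. If $V_j\ne Z_{1j}$, then $V_j=A_2<A_1$, so the subdensity is also at most $f_{1j}+g_2$. Symmetrically, it is at most $f_{2j}+g_1$. Therefore

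$$M_j^g(t)\ge\mathbb P(E,V_j\le t)\ge\max\Big\{\int_0^t(g_1+g_2)\,ds,\ F_{ij}(t)-\mathbb P(E^c)\Big\}.$$

So $g$ is feasible, with objective value at most $\mathbb P(E^c)$.

Conversely, let $g$ be feasible with objective value $\rho_0$. Put

$$a_{ij}=\min(f_{ij},g_i),\qquad c_j=\min_i(f_{ij}-a_{ij}).$$

Then $a_{ij}+c_j\le f_{ij}$, and $a_{1j}+a_{2j}+c_j$ is the density of $M_j^g$.

Set $a_{1j},a_{2j},c_j$ to zero once $M_j^g$ reaches $1-\rho_0$. Set $g_1,g_2$ to zero once their total integral reaches $1-\rho_0$. By feasibility, the second cut occurs no earlier than the first. With $M^g_j$ still denoting the original function, we retain $a_{ij}\le g_i$ and

$$\int_0^t(g_1+g_2)\le\int_0^t(a_{1j}+a_{2j}+c_j)=\min\{M_j^g(t),1-\rho_0\}. \tag{4}$$

On an event $E$ of probability $1-\rho_0$, draw $(A,I)$ with $\mathbb P(E,A\in dt,I=i)=g_i(t)\,dt$, placing the remaining mass at $A=\infty$. Put $A_I=A$ and $A_{3-I}=\infty$. For each column $j$, mark the subject with probability $a_{Ij}(A)/g_I(A)$, and leave it unmarked if $A=\infty$. Define $(V_j,R_j)$ as follows.

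- If the subject is marked, put $V_j=A$ and $R_j=\{I\}$.
- If it is unmarked, put $R_j=\{1,2\}$ and choose $V_j\le A$ with subdensity $c_j$ and remaining mass at infinity. By (4), $\int_0^tc_j$ is at least the subdistribution function of $A$ on this event, and at most the probability of the event. So the quantile coupling provides such a $V_j$.
- Off $E$, put $V_j=0$ and $R_j=\emptyset$.

Lemma 2 applies to column $j$ with $(V_j,R_j)$, by $a_{ij}+c_j\le f_{ij}$ and (4). On $E$, the resulting times satisfy $Z_{ij}=\min(A_i,B_j)$ with $B_j=\max_iZ_{ij}$, for both marked and unmarked subjects. Lemma 1 gives $\rho\le\rho_0$. ∎

**Proof of Proposition 2.** Fix $0<\eta<\min(\varepsilon,1)/7$, and give every group density one on $[0,\eta]$. Follow this by $L$ cycles of six periods, one period for each pair of groups in a common row. During its period, each member of the pair receives mass $x$ uniformly, and the other groups receive none. Choose $2Lx=1-2\eta$ with $2x\le\eta$. Place the remaining mass $\eta$ at infinity.

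In any $2\times2$ subtable, $M(\eta)=2\eta$, and both $M$ and each $F_{ij}$ increase by $2x$ per cycle. During cycle $r$,

$$M\ge2\eta+2x(r-1)\ge\eta+2xr\ge F_{ij}.$$

So the subtable has $\rho=0$.

For the full table, a vector in $\mathcal T$ attains its minimum on a whole row or column. In each period, every row and every column contains a group with no mass. Hence any coupling satisfies

$$\mathbb P(\mathbf Z\in\mathcal T)\le\mathbb P\Big(\min_{i,j}Z_{ij}\le\eta\Big)+\mathbb P(Z_{11}=\infty)\le7\eta.\qquad∎$$

**Proof of Theorem 4.** Since $\mathcal N$ is compact, $\rho(\mathbf F)=0$ if and only if $\mathbf F$ belongs to the closed convex hull of $\mathcal N$. The vectors of laws with $\mathbf F(t)\in\mathcal K^\sharp$ for all finite $t$ form a convex set. This set is weakly closed, by convergence at continuity points and right-continuity, and so it contains $\mathcal N$. Therefore

$$\rho(\mathbf F)=0\ \Longrightarrow\ \mathbf F(t)\in\mathcal K^\sharp\text{ for all }t. \tag{5}$$

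*Part 1.* For necessity, divide (5) by $\Lambda_0(t)$ and let $\Lambda_0(t)\downarrow0$.

For sufficiency, first suppose that $\boldsymbol\theta=\sum_r\nu_r(\mathbf 1-e^{-\mathbf v_r})$ is a finite sum with $\nu_r\ge0$ and $\mathbf v_r\in\mathcal K$. Take independent unit Poisson processes $\Pi_r$ and put

$$\boldsymbol\Lambda(t\mid U)=\sum_r\mathbf v_r\Pi_r(\nu_r\Lambda_0(t)).$$

The laws $\mathbf 1-e^{-\boldsymbol\Lambda(\cdot\mid U)}$ lie in $\mathcal N$, as one sees by smoothing the jumps. Also $\mathbb E e^{-\Lambda_j(t\mid U)}=e^{-\theta_j\Lambda_0(t)}$. A general $\boldsymbol\theta\in\mathcal K^\sharp$ follows by taking limits.

*Part 2.* Equalities $F_i=F_j$ are preserved by limits and averages, which proves one direction.

Conversely, the stated implication and part 1 give $\mathbf Ce^{-s\mathbf v}=\mathbf 0$ for all $s>0$ and $\mathbf v\in\mathcal K$. Distinct exponential functions are linearly independent. Hence the indicator of every level set of $\mathbf v$ lies in $\ker\mathbf C$.

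Write $i\sim j$ if all vectors in $\ker\mathbf C$ agree at $i$ and $j$. A generic vector of $\ker\mathbf C$, shifted into $\mathcal K$ by a multiple of $\mathbf 1$, has the equivalence classes as its level sets. So $\ker\mathbf C$ consists exactly of the vectors that are constant on these classes.

*Part 3.* For $\mathbf v\in\mathcal K$, any group $i$ and any block $B$,

$$1-e^{-v_i}\le1-e^{-\sum_{j\in B}v_j}\le\sum_{j\in B}(1-e^{-v_j}).$$

Conversely, let $\boldsymbol\theta$ satisfy the stated inequality, and take $\mathbf F(t)=\boldsymbol\theta\min(t,t_0)$ with $t_0$ small. Theorem 1 gives $\rho=0$, and (5) gives $\boldsymbol\theta\in\mathcal K^\sharp$.

*Part 4.* Here $\mathcal K^\sharp$ is the closed cone generated by the arrays $1-u_iv_j$ with $u_i,v_j\in[0,1]$. For sign vectors $\epsilon,\delta$, average the two generators given by $(u_i,v_j)=\tfrac12(1\pm\epsilon_i,1\pm\delta_j)$. This shows that the array $1-\epsilon_i\delta_j/3$ lies in $\mathcal K^\sharp$.

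Grothendieck's inequality states that every real matrix with $\gamma_2\le1/K_G$ is a convex combination of matrices $\epsilon\delta^\top$, where $K_G<2$ (see Pisier, 2012). Applying it to $-3\Sigma$ proves sufficiency.

For necessity, let $\theta_{ij}=\sum_r\nu_r(1-u_i^rv_j^r)$. Its doubly centred version is

$$-\sum_r\nu_r(u_i^r-\bar u^r)(v_j^r-\bar v^r).$$

We have $(u_i^r-\bar u^r)^2\le(1-u_i^r)+(1-\bar u^r)$, and $\sum_r\nu_r(1-u_i^r)$ is at most the row mean $\theta_{i\cdot}$. The analogous bounds hold for columns. Thus the doubly centred matrix has $\gamma_2\le2(\max_i\theta_{i\cdot}\max_j\theta_{\cdot j})^{1/2}$. This inequality passes to the closure, and in our case all row and column means equal one. ∎

### A.4 Proofs of Section 5

**Lemma 3.** *We have $\rho=\sup D(w)$, where the supremum is over visible schedules.*

*Proof.* For a visible schedule, $t_r<\sigma_{A_r}$ for every $r$. The sum in $D(w)$ is therefore at least $M(t_m)$, and $D(w)\le\rho$.

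Conversely, fix $i$ and $0<t<\min(\tau_i,\tau^*)$. Partition $[0,t]$ into Borel sets $E_B\subseteq[0,\sigma_B)$ on which $B$ attains the minimum defining $M$. Choose compact subsets of the $E_B$ that together omit at most $\varepsilon$ of the measure $\sum_jdF_j$.

In a sufficiently fine partition of $[0,t]$, each interval meets at most one of these compact sets, and it ends before $\sigma_B$ if it meets the set for $B$. Assign that block to the interval. Assign a block with $\sigma_B=\tau^*$ to the remaining intervals. The resulting schedule is visible and has deficit at least $F_i(t)-M(t)-\varepsilon$. ∎

**Proof of Theorem 5.** Condition on the group labels. For bounded predictable $h$, the process

$$\exp\Big\{\int_0^th\,dN_j-\int_0^t(e^h-1)Y_j\,d\Lambda_j\Big\}$$

is a nonnegative local martingale starting at one. By Ville's inequality, its exponent stays below $u$ for all $t$, except with probability $e^{-u}$.

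Fix $j,y,\eta$, and put $h_0=\eta y\mathbb 1\{Y_j\ge y\}/Y_j\in[0,\eta]$. First take $h=h_0$. Since $e^h-1\le(1+\eta)h$, we obtain

$$S_j(t)\le\overline S_j(t)\qquad\text{whenever }Y_j(t)\ge y. \tag{6}$$

Next let the stopping time $s$ be zero or the observed time of a subject in group $j$. Take $h=-h_0S_j\mathbb 1_{(s,\infty)}$. Since $1-e^{-x}\ge x/(1+\eta)$ on $[0,\eta]$, we obtain

$$F_j(t)-F_j(s)\le(1+\eta)\Big\{\zeta+\int_{(s,t]}S_j\,d\widehat\Lambda_j\Big\}\qquad\text{whenever }t>s,\ Y_j(t)\ge y. \tag{7}$$

Inequality (7) extends to arbitrary $s$. Indeed, moving $s$ back to the latest of these stopping times not exceeding it leaves the right-hand side unchanged and can only increase the left-hand side.

We have used $|\mathcal D|^2(n+2k)$ martingales, so all these inequalities hold with probability at least $1-\alpha$. Almost surely, every schedule used by the algorithm is visible. By (6), (7) and Lemma 3, each then satisfies $\widehat D(w)\le D(w)\le\rho$. This proves the coverage statement.

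For the rate, write $\kappa=\kappa(w)$. We may assume $mu\le n$ and $n\kappa\ge2$, since otherwise the claim follows from $D(w)\le1$. Choose grid values with $n\kappa/4<y\le n\kappa/2$ and with $\eta$ within a factor two of $\sqrt{mu/n}$. Then $m\zeta\le c\eta$.

For each group used by $w$, let $t^j$ be its last checkpoint, so that $\Lambda_j(t^j)\le\log(1/\kappa)$. By Chebyshev's inequality, all $Y_j(t^j)\ge y$ except with probability $c/n$. For deterministic $|h|\le1$, the martingale

$$\int h\,\mathbb 1\{Y_j\ge y\}\,d(\widehat\Lambda_j-\Lambda_j)$$

has variance at most $\log(1/\kappa)/y$ at $t^j$.

Apply this bound with $h=1$, together with Doob's inequality. Apply it also with $h=S_j\mathbb 1_{E_j}$, where $E_j$ is the union of the pieces whose block contains $j$. Finally, note that

$$|\overline S_j-S_j|\le|\widehat\Lambda_j-\Lambda_j|+\zeta+\eta\Lambda_j.$$

By Cauchy–Schwarz, on the event that all $Y_j(t^j)\ge y$, both

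$$|\overline S_i(t_m)-S_i(t_m)|\qquad\text{and}\qquad\Big|\int_{E_j}\overline S_j\,d\widehat\Lambda_j-\int_{E_j}dF_j\Big|$$

have expectation at most $c\eta$. The factor $1+\eta$ and the penalties contribute at most another $c\eta$. This proves the rate. Consistency follows from Lemma 3 and Markov's inequality. ∎

**Proof of Theorem 6.** We use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999). For every positive even $q$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $q$ and

$$\delta:=\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_0/q,$$

where $c_0>0$ is absolute (Cai and Low, 2011, Lemma 1, with Bernstein's estimate for the approximation of $|x|$). Take $q=2\lceil\log m\rceil$ and $a=\sqrt{m/n}$. Let $\mu$ be the midpoint of the two absolute moments.

Split $[0,1]$ into $m$ equal bins. Given $\xi\in[-1,1]^m$, let group 11 have densities $(1+a\xi_l)/10$ and $(1-a\xi_l)/10$ on the two halves of bin $l$. The other groups have density $1/10$ on $[0,1]$. On $(1,2]$, only group 22 has positive density, equal to $(1-a\mu/2)/10$. All remaining mass is at infinity.

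On $[0,1]$, we have $dM\ge dF_j$ for every $j$. With $\bar\xi=m^{-1}\sum_l|\xi_l|$, we also have $M(2)=M(1)=(2-a\bar\xi/2)/10$. Theorem 1 therefore gives

$$\rho=a(\bar\xi-\mu)_+/20.$$

When positive, this is the deficit of a schedule with $2m+1$ pieces and $\kappa\ge1/5$.

Draw the $\xi_l$ independently from $\nu_0$ or from $\nu_1$. By Chebyshev's inequality, except with probability $16/(m\delta^2)$ each, the first prior gives $\rho=0$ and the second gives $\rho\ge a\delta/80$.

Only the half-bins of the observations in group 11 carry information about $\xi$. Given the count $n_l$ in bin $l$, they are independent signs with mean $a\xi_l$. Expand their two mixture densities in products of signs. The terms of degree at most $q$ cancel. By Parseval's identity, the total variation distance in this bin is at most

$$\Big\{\sum_{d>q}\binom{n_l}{d}a^{2d}\Big\}^{1/2}.$$

Now $\mathbb E\binom{n_l}{d}\le(n/m)^d/d!$. By Jensen's inequality and summation over bins, the two mixture experiments are within total variation distance $m/\sqrt{q!}$.

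The theorem follows with $\epsilon_m=32/(m\delta^2)+m/\sqrt{q!}$, which tends to zero. ∎
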